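# Passive-Aggressive Control of Scalar Systems Within a Universal Constant of the Minimax Peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest worst-case state deviation achievable by a deterministic causal controller on the scalar system $x_{n+1}=ax_n+bu_n+w_n$. The disturbance is adversarial with a known bound $\eta$, and $(a,b)$ lies in a known compact convex set on which $b\ne0$. We determine this minimax value up to a universal constant factor for every such set, and give a controller that attains it up to such a factor. For $|x_0|\ge\eta$ the value is given by explicit scalar recursions. Smaller initial states reduce to this case by one step of lookahead. The controller probes with a prescribed amplitude and sign until $b$ is known within a factor of four, and then learns passively. For example, let $a$ range over a fixed interval with $A=\max|a|>1$, let $b\in[1,\rho]$, and fix $|x_0|\ge\eta$. Then the value is of order $\exp\sqrt{\ln A\ln\rho}$ as $\rho\to\infty$, whereas the guarantee of Ho, Matni and Doyle is at least linear in $\rho$.

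## I. Introduction

A controller that learns an unstable system online must let the state move before it can identify the dynamics. In safety-critical applications, the size of this excursion matters more than the asymptotic behavior. Ho, Matni and Doyle [1] posed its minimization as a min-max problem for a scalar system with bounded disturbances and parameters $(a,b)$ in a polytope. Their main theorem bounds the peak of a two-stage "passive-aggressive" controller. It does not say how far this bound is from the optimum.

Later work gives worst-case guarantees for much larger classes of systems, by chasing consistent models [3], [4] or by applying geometrically growing probes [6], [7]. Bounded noise gain can also be obtained from projection estimators [5]. These results do not identify the best peak for a given uncertainty set. Minimax adaptive control [8], [9] does seek optimal controllers, but for an $\ell_2$ criterion. The closest result is due to Ho [2]: if $b$ is known, $x_0=0$ and $a$ lies in an interval of radius $\Delta$, then the value is exactly $(1+\Delta)\eta$, and the optimal controller never probes. We know of no matching bounds on the peak when $b$ is also unknown.

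Our main contribution, Theorem V.2, solves the min-max problem of [1] up to a universal constant factor. It covers every compact convex uncertainty set with $b\neq0$ and every initial state. Let $\rho$ be the ratio of the largest to the smallest possible $|b|$. For bounded $\rho$ and $|x_0|\ge\eta$, the value is of order

$$\eta+|x_0|\,\lambda(\mathcal P)\Big(1+\frac{\operatorname{area}(\mathcal P)}{\max_{\mathcal P}|b|}\Big),$$

where $\lambda$ is the stability margin of [1]. For large $\rho$, the controller must also find the scale of $b$ while the state escapes, and the cost depends on the shape of $\mathcal P$ near its smallest input gains. Our constants are not optimized, so [2] remains sharper when $b$ is known.

We take from [1] the stability margin, the passive feedback law, the two-stage structure, and the idea of intersecting two consecutive observations. Consistent sets come from set-membership identification [10]. The new parts are the amplitude and sign of the probes, the sharp analysis of both stages, and the lower bound.

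Section II defines the problem. Section III treats sets for which passive learning suffices. Section IV proves the general lower bound, and Section V gives the matching controller. Section VI evaluates the result on boxes, and Section VII concludes.

## II. System and Problem Definition

We write $\vee$ for maximum and $\wedge$ for minimum. The notation $X\lesssim Y$ means $X\le CY$ for a universal constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. We set $\operatorname{sgn}0=1$.

### A. System Dynamics

Consider

$$x_{n+1}=ax_n+bu_n+w_n,\qquad |w_n|\le\eta,\qquad (a,b)\in\mathcal P. \tag{1}$$

The bound $\eta>0$ and the compact convex set $\mathcal P$ are known, and $b\ne0$ on $\mathcal P$. The input $u_n$ is a deterministic function of $x_0,\dots,x_n$. After scaling the signals and possibly reversing the input, we assume **$\eta=1$ and $b>0$**.

### B. Consistent Sets

Set $\mathcal P_0=\mathcal P$ and

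$$\mathcal P_{n+1}=\{(a,b)\in\mathcal P_n:\ |x_{n+1}-ax_n-bu_n|\le1\}.$$

If $(\alpha,\beta)$ is the difference of two points of $\mathcal P_n$, then

$$|\alpha x_i+\beta u_i|\le2\qquad(i<n). \tag{2}$$

### C. Problem Statement

The *peak* of a controller is the supremum of $|x_n|$ over $n\ge1$, over $(a,b)\in\mathcal P$ and over all disturbances. We seek $V(x_0,\mathcal P)$, the infimum of the peak over all controllers. This value is even in $x_0$ and monotone in $\mathcal P$.

As in [1], the *stability margin* is $\lambda(\mathcal P)=\min_k\max_{\mathcal P}|a+bk|$, and $K(\mathcal P)$ is the minimizing gain.

### D. Normalized Sets

We draw $a$ horizontally and $b$ vertically. Let $b_-$ and $b_+$ be the extreme values of $b$ on $\mathcal P$, and put

$$H=b_+-b_-,\qquad \rho=b_+/b_-,\qquad \delta=H/(b_++b_-).$$

Substituting $u+kx$ for $u$ shears $\mathcal P$ by $(a,b)\mapsto(a+bk,b)$. This preserves $V$, $\lambda$, area and the lengths of horizontal chords. We fix a shear that places a highest point of $\mathcal P$ directly above a lowest point. Then $\mathcal P$ contains a *spine* $\{a_*\}\times[b_-,b_+]$, and we call it *normalized*. If several spines are possible, any may be used. For $R\ge1$ define

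$$\Delta=\max_{\mathcal P}|a-a_*|,\qquad D=1+\Delta,\qquad A=\max_{\mathcal P}|a|,$$

$$\Phi_0(R,\mathcal P)=1+R\lambda(1+\delta\Delta).$$

Since $H\Delta/2\le\operatorname{area}(\mathcal P)\le2H\Delta$, we have $\delta\Delta\asymp\operatorname{area}(\mathcal P)/b_+$.

## III. Passive Feedback for Mild Uncertainty Sets

**Definition III.1.** The set $\mathcal P$ is *mild* if $\rho\le4$ or $\lambda\le1/2$.

We begin with a lower bound that holds for all sets and also limits the first input.

**Lemma III.1.** *Let $\mathcal P$ be normalized and $|x_0|=R\ge1$. A controller with first input $u_0$ has peak*

$$J\gtrsim1+(R\lambda+|u_0|H)(1+\delta\Delta).$$

*Proof.* Write $u_0=kx_0$, and let $Y=\max_{\mathcal P}|a+bk|$ be attained at $\theta$. Then $J\ge1+RY$ and $Y\ge\lambda\vee(|k|H/2)\vee(\Delta/2)$. It remains to show $J\gtrsim RY\delta\Delta$ when $\delta\Delta>0$.

Averaging the spine with a horizontal segment of length $\Delta$ gives a rectangle $\mathcal Q\subset\mathcal P$ of width $\Delta/2$ and height $H/2$. On the rectangle $(2\theta+\mathcal Q)/3\subset\mathcal P$ we have $|a+bk|\ge Y/3$. This rectangle contains two points that differ by $\beta(-k,1)$, where $\beta=H\Delta/(12Y)$. With $w_0=0$, both produce the same state $x_1=yx_0$, and $|y|\ge Y/3$. By Lemma A.1(ii), whatever $u_1$ is, one of them gives

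$$|x_2|\ge Ry^2\beta/(2b_+)\ge RY\delta\Delta/216.\qquad\blacksquare$$

The *passive law* $u_n=K(\mathcal P_n)x_n$ is the weakly adaptive controller of [1], where it is analyzed for $\lambda<1$. Let $\mu(\mathcal P)$ be $\delta(\mathcal P)$ times the length of the longest horizontal chord of $\mathcal P$. It is monotone in $\mathcal P$, and $\delta\Delta\le\mu\le2\delta\Delta$.

**Theorem III.1 (Passive Learning).** *If $\mathcal P$ is mild, then from any $x_0$ the passive law gives*

$$\sup_{n\ge1}|x_n|\lesssim1+\lambda(1+\mu)(1+|x_0|),\qquad \limsup_n|x_n|\le26.$$

*Proof.* Subscripts $n$ refer to $\mathcal P_n$. We have $|x_{n+1}|\le\lambda_n|x_n|+1$, which settles the case $\lambda\le1/2$.

Let $\rho\le4$ and $x_n\ne0$. Normalize $\mathcal P_n$ and put $k=K(\mathcal P_n)$. Since $b>0$ and $k$ is optimal, $a+bk$ ranges over all of $[-\lambda_n,\lambda_n]$ on $\mathcal P_n$. On $\mathcal P_{n+1}$ it ranges over a subinterval of length at most $2/|x_n|$. Hence

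$$2\lambda_n\le2\Delta_n+|k|H_n,\qquad |k|H_{n+1}\le2\Delta_n+2/|x_n|.$$

It follows that $\lambda_nH_{n+1}\le H_n(2\Delta_n+1/|x_n|)$. Also $H_n/(2b_-(\mathcal P_n))\le(5\delta_n/2)\wedge(3/2)$. Lemma A.1(i) and (2) now give

$$\lambda_{n+1}\le\frac1{|x_n|}+\lambda_n\delta_{n+1}\le5\mu_n+\frac3{|x_n|},\qquad \mu_{n+1}\le\frac2{|x_n|}. \tag{3}$$

Put $G=\lambda(1+\mu)$ and $E_n=\lambda_n(1+\mu_n)|x_n|$. The latter extends the "exposure" of [2] to unknown $b$. By (3), $\lambda_{n+1}|x_{n+1}|\le\lambda_n(5\mu_n|x_n|+4)$, and therefore

$$E_{n+1}\le5E_n+14G.$$

This also holds if $x_n=0$.

Call a time $n$ *large* if $|x_n|>26$. At all other times $E_n\le26G$. Thus $E_n\lesssim E_0+G$ up to and including the second large time $n_2$, or forever if there is no such time. For these $n$ we use $|x_{n+1}|\le E_n+1$. If $n_2$ exists, (3) gives $\mu_{n_2}\le1/13$ and $\lambda_{n_2+1}\le1/2$. Hence $|x_{n+1}|\le|x_n|/2+1$ for all $n>n_2$. $\blacksquare$

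Thus $V(x_0,\mathcal P)\asymp\Phi_0(|x_0|,\mathcal P)$ for mild sets and $|x_0|\ge1$.

## IV. A Lower Bound for General Uncertainty Sets

### A. Admissible Budgets

Let $\mathcal P$ be normalized and not mild, and put $F=R(1+A)D$. Then $\delta>3/5$, and Lemma A.1(iii) gives $1/2<\lambda\le A\le4\lambda$. Consequently

$$F\asymp\Phi_0,\qquad D\le2(1+A),\qquad RD^2\le2F.$$

The width available on both sides of the bottom of the spine is measured by

$$r(\kappa)=\max\{y\ge0:\ \text{both }(a_*\pm y,\ b_-+\beta)\in\mathcal P\text{ for some }0\le\beta\le y/\kappa\}.$$

This function is nonincreasing in $\kappa>0$ and at most $\Delta$.

A *level* is a number $B=2^{-j}b_+\ge b_-$ with integer $j\ge2$. Let $A_B$ and $\omega_B$ be the maxima of $|a|$ and $|a-a_*|$ on $\mathcal P\cap\{b\le B\}$. Put $g=1\vee A_B$ and $s(\kappa)=\omega_B\vee r(\kappa)$. For a level $B$ and a budget $M>0$, define

$$
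\begin{aligned}
X_0&=R, & X_{t+1}&=X_t\vee(A_BX_t+1),\\
\kappa_0&=\frac{M}{RDb_+}, & \kappa_{t+1}&=\kappa_t\Big(1\vee\frac{M}{gq_t}\Big),\\
q_0&=1\vee Rs(\kappa_0),\quad & q_t&=1\vee\big(g\wedge X_ts(\kappa_t)\big)\quad(t\ge1).
\end{aligned}\tag{4}
$$

**Definition IV.1.** A budget $M\ge F$ is *admissible* if, at every level $B$ and for every $t\ge1$,

$$X_{t+1}>M\quad\Longrightarrow\quad B\kappa_t\ge g. \tag{5}$$

Let $\Phi(R,\mathcal P)$ be the infimum of the admissible budgets. For mild sets, put $\Phi=\Phi_0$.

Informally, $X_t$ is the uncontrolled state and $\kappa_t$ is the largest gain that can safely be tried at time $t$. The factor $q_t$ measures how much uncertainty in $a$ blurs the estimate of $b$. Condition (5) asks that the safe gain reach deadbeat size before the state exceeds the budget.

We will often use

$$gX_t\le X_{t+1}\le2gX_t,\qquad X_1\vee gq_0\le F,\qquad gq_t\le g^2\le X_2\quad(t\ge1). \tag{6}$$

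By induction, increasing $M$ increases every $\kappa_t$, so admissibility is monotone in $M$. The budget $F\sqrt\rho$ gives $b_-\kappa_1\ge1+A$ and is therefore admissible. Hence

$$F\le\Phi\le F\sqrt\rho. \tag{7}$$

There are fewer than $\log_2\rho$ levels, and at each only the first $t$ with $X_{t+1}>M$ needs testing. For a polytope, $A_B$, $\omega_B$ and $r(\kappa)$ are obtained from linear programs.

### B. The Lower Bound

We prove the bound for reduced copies of $\mathcal P$. This stronger form is needed later for small initial states.

**Theorem IV.1.** *For $\theta\in\mathcal P$, let $\mathcal P^\theta=(2\theta+\mathcal P)/3$. For every $R\ge1$,*

$$\Phi(R,\mathcal P)\lesssim W:=\sup_{\theta\in\mathcal P}V(R,\mathcal P^\theta)\le V(R,\mathcal P).$$

*Proof.* The last inequality holds because $\mathcal P^\theta\subset\mathcal P$. Assume $W<\infty$. Each $\mathcal P^\theta$ is normalized, with $\Delta$ and $H$ divided by three and $\delta(\mathcal P^\theta)\ge\delta/6$. If $\theta$ is on the spine, then $a_*$ is unchanged, so $\lambda(\mathcal P^\theta)\gtrsim\lambda$ by Lemma A.1(iii). Lemma III.1 gives $W\gtrsim\Phi_0$, which settles the mild case.

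Otherwise, put $Z=16W\vee F$, so that $Z\asymp W$. Let $\hat M=C_0W$, where $C_0$ is a sufficiently large universal constant. In particular, we require $\hat M\ge16Z$. We show that $M=192e\,\hat M$ is admissible.

Fix a level $B$. If $X_t\le Z$ for all $t$, there is nothing to check. Otherwise let $T\ge1$ be the last time with $X_T\le Z$. Then $X_{t+1}=A_BX_t+1$ for $t\le T$, since the sequence stays constant once it repeats a value. It suffices to prove $B\kappa_T\ge g$.

*Step 1: a base model.* Put

$$\varepsilon=\frac{\omega_B}2\wedge\frac{A_B}{6(T+1)}.$$

The set $\mathcal P\cap\{b\le B\}$ contains a point with $|a|=A_B$. It also contains a horizontal segment of length $\omega_B$ with one end on the spine. Move that point a fraction $2\varepsilon/\omega_B$ of the way to the midpoint of the segment, or leave it fixed if $\omega_B=0$. Its first coordinate changes by at most $3\varepsilon$. We obtain $\theta'=(a',b')$ with

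$$b'\le B,\qquad \theta'\pm(\varepsilon,0)\in\mathcal P,\qquad \Big(1-\frac1{2(T+1)}\Big)A_B\le|a'|\le A_B.$$

Define $\hat\kappa_0=\hat M/(RDb_+)$ and $\hat\kappa_{t+1}=\hat\kappa_t\hat M/(g\hat q_t)$. Here $\hat q_t$ is defined as $q_t$ in (4), with $s(\kappa_t)$ replaced by

$$\hat s_t=\begin{cases}r(\hat\kappa_t)&\text{if }r(\hat\kappa_t)\ge4\omega_B,\\ \varepsilon&\text{otherwise.}\end{cases}$$

As in (6), $g\hat q_t\le Z$ for $t<T$. Hence

$$\hat\kappa_0\ge8D/b_+,\qquad \hat\kappa_{t+1}\ge2\hat\kappa_t\quad(t<T). \tag{8}$$

Steps 2 and 3 show that $B\hat\kappa_T>g/16$. Suppose this fails. Then the numbers $e_i=B\hat\kappa_i/g$, $0\le i\le T$, sum to at most $1/8$.

*Step 2: small inputs let the state escape.* Take a controller with peak at most $2W$ on $\mathcal P^{\theta'}$. Run it from $x_0=R$ on the model $\theta'$, with $w_i=\frac12\operatorname{sgn}(a'x_i+b'u_i)$. Suppose, for some $t\le T$, that

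$$|u_i|\le\hat\kappa_iX_i/32\qquad(i\le t). \tag{9}$$

Then $|b'u_i|\le e_iX_{i+1}$ for $i\le t$, and the dynamics give two implications:

- If $|x_i|\le yX_i$ with $y\ge1$, then $|x_{i+1}|\le(y+e_i)X_{i+1}$.
- If $|x_i|\ge yX_i$ with $0\le y\le\frac12$, then $|x_{i+1}|\ge\big(y-\frac1{4(T+1)}-e_i\big)X_{i+1}$.

Starting from $y=1$ and $y=\frac12$ respectively, we obtain

$$X_i/8\le|x_i|\le2X_i\qquad(i\le t+1). \tag{10}$$

For $t=T$ this gives $|x_{T+1}|>2W$, a contradiction. So it remains to prove (9) for $t=T$.

*Step 3: the inputs must be small.* Lemma III.1 on $\mathcal P^{\theta'}$ gives $|u_0|\lesssim W/(Db_+)=\hat\kappa_0X_0/C_0$. This is (9) for $t=0$ when $C_0$ is large. Assume (9) for some $t<T$, and put

$$\beta=\frac{\hat q_t}{2\hat\kappa_tX_t},\qquad \xi=\frac{a_*-a'}{b_+-b'},\qquad \alpha=\begin{cases}\xi\beta&\text{if }\hat q_t=1,\\-\beta u_t/x_t&\text{if }\hat q_t>1.\end{cases}$$

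By (8)–(10) and $\hat q_t\le DX_t$, we have $\beta\le b_+/16$, $|\xi|\le\hat\kappa_0/6$ and $|\alpha|\le\hat\kappa_t\beta/4$.

We check that $\theta'+(\alpha,\beta)\in\mathcal P$. If $\hat q_t=1$, this point lies on the segment from $\theta'$ to $(a_*,b_+)$. If $\hat q_t>1$, then $\hat\kappa_t\beta\le\hat s_t/2$, and there are two cases.

- Suppose $r(\hat\kappa_t)<4\omega_B$. At height $b'+\beta$, the triangle with vertices $\theta'\pm(\varepsilon,0)$ and $(a_*,b_+)$ has center $a'+\xi\beta$ and half-width at least $\varepsilon/2$. It contains the point, because $|\alpha-\xi\beta|\le\hat\kappa_t\beta/2\le\varepsilon/4$.
- Suppose $r:=r(\hat\kappa_t)\ge4\omega_B$. Consider the triangle formed by $(a_*,b_+)$ and the two points that define $r$. At height $b'+r/\hat\kappa_t\le b_+/2$, its half-width is at least $r/2$. Since $|a'-a_*|\le r/4$, both points $\theta'+(\pm r/4,\ r/\hat\kappa_t)$ lie in $\mathcal P$. Their convex hull with $\theta'$ contains $\theta'+(\alpha,\beta)$.

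Thus $\theta''=\theta'+(\alpha,\beta)/3$ lies in $\mathcal P^{\theta'}$. For $i\le t$,

$$|\alpha x_i+\beta u_i|\le\hat\kappa_t\beta X_i=\frac{\hat q_tX_i}{2X_t}.$$

The right side is at most $1/2$ if $\hat q_t=1$. The same holds if $i<t$, because then $\hat q_t\le g$. In the remaining case, the left side is zero. Hence $\theta''$ also explains $x_0,\dots,x_{t+1}$ with disturbances bounded by one.

With $w_{t+1}=0$, both models must give $|x_{t+2}|\le2W$. Therefore $|\alpha x_{t+1}+\beta u_{t+1}|\le12W$. By (6) and (10), $|\alpha x_{t+1}|\le g\hat q_t/2\le Z$. It follows that

$$|u_{t+1}|\lesssim W/\beta\le2\hat\kappa_{t+1}X_{t+1}/C_0.$$

For large $C_0$ this proves (9) at $t+1$. We conclude that $B\hat\kappa_T>g/16$.

*Step 4: comparing the recursions.* Let $t_0$ be the first $t<T$ with $r(\hat\kappa_t)<4\omega_B$, or $T$ if there is none. Since $r$ is nonincreasing, induction gives $q_t\le\hat q_t$ for $t<t_0$, and $\kappa_{t_0}\ge\hat\kappa_{t_0}$. For $t_0\le t<T$, both $\kappa_t$ and $\hat\kappa_t$ are at least $\hat\kappa_{t_0}$. Thus $s(\kappa_t)\le4\omega_B$ and $\hat s_t=\varepsilon$. We claim that

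$$q_t/\hat q_t\le48(T+1)/(t+1)\qquad(t<T).$$

Only $t\ge t_0$ needs proof. If $\varepsilon=\omega_B/2$, the ratio is at most $8$. Otherwise $\varepsilon=A_B/(6(T+1))$, and there are three cases.

- If $t=0$, the claim follows from $\omega_B\le2A_B$.
- If $t\ge1$ and $A_B\le1$, then $q_t=\hat q_t=1$.
- If $t\ge1$ and $A_B>1$, then $X_t\ge t+1$. So $\hat q_t\ge g(t+1)/(6(T+1))$, while $q_t\le g$.

Since $(T+1)^T/T!\le e^{T+1}$, we obtain

$$\frac{\kappa_T}{\hat\kappa_T}\ge(192e)^{T+1}\prod_{t<T}\frac{\hat q_t}{q_t}\ge4^{T+1}\ge16.$$

Therefore $B\kappa_T\ge g$. $\blacksquare$

## V. Passive-Aggressive Controller with a Budget

Fix $R\ge1\vee|x_0|$ and $M>\Phi(R,\mathcal P)$. If $\mathcal P$ is mild, the controller uses the passive law from the start. Otherwise $M$ is admissible, and the controller is defined as follows, in the normalized coordinates of $\mathcal P$.

**Definition V.1.** Let $L$ be a sufficiently large universal constant. Let $b_t^+$ be the largest $b$ in $\mathcal P_t$, and let $N$ be the first time with $\rho(\mathcal P_N)\le4$. Put

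$$z_{-1}=\frac1D,\qquad z_t=z_{t-1}\vee|x_t|,\qquad v_t=\frac{LM(1\wedge z_{t-1})}{b_t^+},\qquad k_t=\frac{v_t}{z_t}.$$

Choose $\sigma_t\in\{-1,1\}$ to minimize

$$\max\{\beta\ge0:\ (a_*+\sigma_tk_t\beta/2,\ b_-+\beta)\in\mathcal P\}.$$

Apply

$$u_t=\begin{cases}-\sigma_tv_t\operatorname{sgn}x_t&\text{if }t<N\quad\text{(aggressive)},\\ K(\mathcal P_t)x_t&\text{if }t\ge N\quad\text{(passive)}.\end{cases}$$

Until Theorem V.2, we assume that $\mathcal P$ is not mild and that all implied constants are independent of $L\ge40$. Write $\gamma_t=z_t/z_{t-1}$, $H_t=H(\mathcal P_t)$ and $v_{-1}=k_{-1}=0$. The sequence $v_t$ is nondecreasing, $v_0=LR\kappa_0$, and $\gamma_0\le RD$. Moreover,

$$b_t^+\le\tfrac43H_t\qquad(t<N). \tag{11}$$

**Lemma V.1 (Two Observations).** *Let $0\le t<N$ and $k_t\ge2k_{t-1}$. Every difference $(\alpha,\beta)$ of two points of $\mathcal P_{t+1}$ satisfies*

$$|\beta|v_t\le8\gamma_t,\qquad |\beta|v_{t-1}\le4,\qquad |\alpha|z_{t-1}\le6.$$

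*Proof.* The number $z_{t-1}$ equals $1/D$ or some $|x_i|$ with $i<t$. So $|\alpha|\le2\Delta$ and (2) give $|\alpha|z_{t-1}\le2+|\beta|v_{t-1}$. The hypothesis says $\gamma_tv_{t-1}\le v_t/2$. Using (2) again,

$$|\beta|v_t\le2+|\alpha|z_t\le4\gamma_t+|\beta|v_t/2.$$

The three inequalities follow in order. $\blacksquare$

**Lemma V.2 (Choice of Sign).** *Let $0\le t<N$ and let $B$ be a level. Suppose either that $B\ge b_{t+1}^+$, or that $t+1<N$ and $\mathcal P_{t+1}$ has a point with $b\le B$. Then*

$$H_{t+1}v_t\le6+3z_t\,s(k_t/2).$$

*Proof.* Let $(a_1,b_1)$ be a lowest and $(a_2,b_2)$ a highest point of $\mathcal P_{t+1}$. Put $y=0\vee\sigma_t(a_2-a_*)$. Since $|a_1-a_*|\le\omega_B$, (2) gives

$$H_{t+1}v_t\le2+z_t(\omega_B+y).$$

Under the first hypothesis $y\le\omega_B$, and we are done.

Under the second, suppose first that $y\le k_tb_2/2$. Then (11) gives $z_ty\le\frac23H_{t+1}v_t$, and the claim follows. If instead $y>k_tb_2/2$, then $\mathcal P$ contains $(a_*+\sigma_tk_t(b_2-b_-)/2,\ b_2)$. By the choice of $\sigma_t$, it contains both points $(a_*\pm k_tH_{t+1}/2,\ b_-+H_{t+1})$. Thus $r(k_t/2)\ge k_tH_{t+1}/2$, which says $H_{t+1}v_t\le2z_tr(k_t/2)$. $\blacksquare$

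**Theorem V.1 (Aggressive Learning).** *If $L$ is large enough, then $N\le\log_4\rho$. For $0\le t<N$, we have $k_t\ge2k_{t-1}$ and $(1+A)\gamma_t\lesssim M$. For $1\le n\le N$, let $(a,b_n^+)$ be a highest point of $\mathcal P_n$ and put $d_n=H_n/b_n^+$. Then*

$$(1+|a|)^2(R\vee z_{n-1})\,d_n\lesssim M. \tag{12}$$

*Proof. Step 1: the first probe.* The assertions for $t=0$ are immediate. We prove (12) for $n=1$. If $b_1^+>b_+/4$, Lemma V.1 gives $d_1\le32RD^2/M$. The left side of (12) is then at most $32F^2/M\le32M$.

Otherwise choose a level $B\in[b_1^+,2b_1^+)$, so that $1+|a|\le2g$. Since $k_0\ge2\kappa_0$, Lemma V.2 gives $H_1\le9q_0/(R\kappa_0)$. Hence

$$g^2Rd_1\le\frac{18g^2q_0}{B\kappa_0}=\frac{18gM}{B\kappa_1}.$$

If $X_2>M$, this is at most $18M$ by (5). If $X_2\le M$, use $g^2Rd_1\le X_2$.

*Step 2: the gains grow.* We may now assume $N\ge2$, so $d_1>3/4$. Step 1, together with $A\le|a|+2\Delta$ and $RD^2\le2F$, yields

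$$R(1+A)^2\lesssim M. \tag{13}$$

Suppose that $t+1<N$, $k_t\ge2k_{t-1}$ and $\gamma_t\le25R(1+A)$. These conditions hold at $t=0$. By Lemma V.1 and (11), $b_{t+1}^+v_t\le11\gamma_t$. Therefore

$$|x_{t+1}|\le Az_t+1+11\gamma_t\le(A+12D)z_t,$$

and so $\gamma_{t+1}\le25(1+A)$. Using $\gamma_t/(1\wedge z_t)\le\gamma_t\vee D$ and (13), we find

$$\frac{k_{t+1}}{k_t}\ge\frac{LM(1\wedge z_t)}{11\gamma_t\gamma_{t+1}}\gtrsim L,\qquad \frac{b_{t+1}^+}{b_t^+}\le\frac{11\gamma_tD}{LM}\lesssim\frac1L.$$

For large $L$, the first ratio is at least $2$ and the second is at most $1/4$. Induction proves the assertions about $k_t$ and $\gamma_t$. It also gives $b_1^+\le b_+/4$ and $N\le\log_4\rho$, because $b_t^+>4b_-$ for $t<N$.

*Step 3: comparing the state with $X_t$.* Let $2\le n\le N$. If $z_{n-1}\le20R$, then (12) follows from (13). If $z_{n-1}\le2b_n^+v_{n-2}$, then Lemma V.1 gives $z_{n-1}d_n\le8$, and (13) again suffices. Assume that neither holds, and choose a level $B\in[b_n^+,2b_n^+)$.

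For $0\le t\le n-3$, Lemma V.1 and (11) give $b_n^+v_t\le\frac43H_{n-1}v_{n-3}\le6$. The model $(a,b_n^+)$ explains the data, so

$$|x_{t+1}|\le A_Bz_t+7\quad(t\le n-3),\qquad |x_{n-1}|\le A_Bz_{n-2}+1+z_{n-1}/2.$$

Let $\tau$ be the last time with $z_\tau\le20R$, and put $m=n-1-\tau\ge1$. The first inequality gives $z_{\tau+j}\le20X_j$ for $j<m$. The second gives $z_{n-1}\le z_{n-2}\vee2(A_Bz_{n-2}+1)$. Since $z_{\tau+j}>20$ for $j\ge1$, we conclude that

$$z_{\tau+j}\le40X_j\quad(0\le j\le m),\qquad \gamma_{\tau+j}\le4g\quad(1\le j\le m). \tag{14}$$

*Step 4: comparing the gain with $\kappa_t$.* By (6) and (13), $gq_j\lesssim M$. Hence

$$\kappa_{j+1}\lesssim\kappa_jM/(gq_j). \tag{15}$$

Put $p_j=v_{\tau+j}/(1\vee z_{\tau+j})\le k_{\tau+j}$. We show by induction that $p_j\ge2\kappa_j$ for $0\le j\le m$. Initially, $p_0\ge v_0/(20R)\ge2\kappa_0$.

Suppose $p_j\ge2\kappa_j$, and let $t=\tau+j$. Lemma V.2 and (14) bound $H_{t+1}v_t$ by $6+120X_js(\kappa_j)$. If $j\ge1$, Lemma V.1 also bounds it by $32g$. Thus

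$$H_{t+1}v_t\le126q_j. \tag{16}$$

If $j<m$, then (11), (14) and (16) give

$$p_{j+1}=\frac{LM(1\wedge z_t)}{b_{t+1}^+z_{t+1}}\ge\frac{LM}{672\,gq_j}\,p_j.$$

By (15), this is at least $2\kappa_{j+1}$ when $L$ is large. The induction is complete.

Finally, (15) and (16) at $j=m$ give

$$g^2z_{n-1}d_n\lesssim\frac{g^2q_m}{B\kappa_m}\lesssim\frac{gM}{B\kappa_{m+1}}.$$

If $X_{m+2}>M$, the right side is at most $M$ by (5). Otherwise $g^2z_{n-1}d_n\le40X_{m+2}\le40M$. Since $1+|a|\le2g$, (12) follows. $\blacksquare$

We now fix $L$ and absorb it into the universal constants.

**Theorem V.2 (Optimal Learning and Control up to a Constant).** *Let $\mathcal P$ be any compact convex set with $b>0$, and let $\eta=1$.*

*(i) If $R\ge1\vee|x_0|$ and $M>\Phi(R,\mathcal P)$, the controller above takes at most $\log_4\rho$ aggressive steps and guarantees*

$$\sup_{n\ge1}|x_n|\lesssim M,\qquad \limsup_n|x_n|\le26.$$

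*(ii) If $|x_0|\ge1$, then $V(x_0,\mathcal P)\asymp\Phi(|x_0|,\mathcal P)$.*

*(iii) If $|x_0|<1$, then*

$$V(x_0,\mathcal P)\asymp\inf_{u_0}\sup_{x_1}\Big(|x_1|\vee\Phi(1\vee|x_1|,\mathcal P_1)\Big),$$

*where $x_1$ ranges over the states for which $\mathcal P_1$ is nonempty.*

*Proof.* (i) For mild sets this is Theorem III.1. Otherwise fix $1\le n\le N$, put $t=n-1$ and $d=d_n$, and let $(a,b_n^+)$ be a highest point of $\mathcal P_n$. Then $|x_n|\le|a|z_t+1+b_n^+v_t$. Lemma V.1 and Theorem V.1 give

$$
\begin{gathered}
|x_n|/z_{t-1}\le A\gamma_t+D+LM\lesssim M,\\
d|x_n|\le d|a|z_t+9\gamma_t,\qquad |a|\,d\,|x_n|\lesssim M.
\end{gathered}\tag{17}
$$

If $n<N$, then $d>3/4$, and the true pole differs from $a$ by at most $6/z_{t-1}$. The input contributes at most $LM$ to the next state. So (17) gives $|x_{n+1}|\lesssim M$. Also $|x_1|\le AR+1+LM$. This bounds $x_1,\dots,x_N$.

Now let $n=N$. By Lemma A.1(i), Lemma V.1 and (2),

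$$\lambda_N\le6/z_{t-1}+|a|d,\qquad \mu_N\le2d/z_t.$$

Hence (17) gives $\lambda_N|x_N|\lesssim M$. With (12), it also gives

$$\lambda_N\mu_N|x_N|\le(6D+|a|d)(18D+2|a|d)\lesssim D^2+a^2d\lesssim M.$$

Moreover, $\lambda_N(1+\mu_N)\le A(1+2\Delta)\le2F$. Theorem III.1, applied from time $N$ to the mild set $\mathcal P_N$, proves (i).

(ii) Combine Theorem IV.1 with (i) for $R=|x_0|$ and $M=2\Phi$.

(iii) For the upper bound, apply a nearly minimizing $u_0$. Then use (i) from $x_1$ with uncertainty set $\mathcal P_1$.

For the lower bound, take any controller, with peak $J$ and first input $u_0$, and any possible $x_1$. Then $J\ge|x_1|\vee V(x_1,\mathcal P_1)$. If $|x_1|\ge1$, apply (ii).

If $|x_1|<1$, fix $\theta\in\mathcal P_1$ and let $\mathcal Q=(2\theta+\mathcal P_1)/3$. On $\mathcal Q$, the quantity $ax_0+bu_0$ varies by at most $2/3$. So the next states consistent with all of $\mathcal Q$ form an interval of length at least $4/3$. Choose $x'$ in it with $|x'|\ge2/3$. Then $J\ge V(x',\mathcal Q)$.

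- If $|x'|\le1$, restricting the disturbances to $|w_n|\le|x'|$ and scaling gives $V(x',\mathcal Q)\ge\frac23V(1,\mathcal Q)$.
- If $|x'|>1$, then (ii) and (i) give $V(x',\mathcal Q)\gtrsim\Phi(|x'|,\mathcal Q)\gtrsim V(1,\mathcal Q)$.

Taking the supremum over $\theta$ and applying Theorem IV.1 gives $J\gtrsim\Phi(1,\mathcal P_1)$. $\blacksquare$

Together with (7), this proves the formula stated in the introduction.

**Corollary V.1.** *If $|x_0|=R\ge1$, then $\Phi_0\lesssim V(x_0,\mathcal P)\lesssim\sqrt\rho\,\Phi_0$, where*

$$\Phi_0\asymp1+R\lambda(\mathcal P)\big(1+\operatorname{area}(\mathcal P)/b_+\big).$$

## VI. Results for Box-Shaped Uncertainty Sets

**Corollary VI.1.** *Let $\mathcal P=[a_*-\Delta,a_*+\Delta]\times[1,\rho]$, with $A=|a_*|+\Delta\ge1$ and $\rho>4$. Let $|x_0|=R\ge1$. Put*

$$X_t=RA^t+\sum_{0\le i<t}A^i,\qquad q_0=1\vee R\Delta,\qquad q_t=1\vee(A\wedge X_t\Delta)\quad(t\ge1).$$

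*Then, with $G_n=A(\rho RD\,q_0\cdots q_{n-2})^{1/n}$,*

$$V(x_0,\mathcal P)\asymp RAD\ \vee\ \min_{n\ge2}(X_{n-1}\vee G_n).$$

*For fixed $a_*,\Delta,R$ and $\rho\to\infty$, with constants depending on the fixed quantities,*

$$V=\Theta\big(e^{\sqrt{\ln A\ln\rho}}\big)\ \text{ if }A>1,\qquad V=\Theta\Big(\frac{\ln\rho}{\ln\ln\rho}\Big)\ \text{ if }A=1.$$

*Proof.* Here $\lambda=\Delta+|a_*|\delta\ge3A/5$, so $\mathcal P$ is not mild. At every level, $g=A$ and $s=\Delta$. Thus only the lowest level $B\in[1,2)$ matters.

A budget $M\ge F$ is admissible exactly when some $n\ge2$ satisfies $X_{n-1}\le M$ and $B\kappa_{n-1}\ge A$. If $X_{n-1}\le M$, then (6) gives $gq_t\le M$ for $t\le n-2$. Hence $B\kappa_{n-1}/A=B(M/G_n)^n$, and Theorem V.2(ii) gives the formula.

For fixed $a_*,\Delta,R$, we have $G_n=\Theta(\rho^{1/n})$ uniformly in $n$. Also $X_{n-1}$ is $\Theta(A^n)$ if $A>1$, and $\Theta(n)$ if $A=1$. Balancing the two terms gives the stated orders. $\blacksquare$

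For comparison, the controller of [1] has tuning parameters $p$ and $\lambda^*<1$. On these boxes its first gain is $A/(\lambda^*p-1)\ge A/p$. The bound in its main theorem includes the worst response from the state $p$. That bound is therefore at least $A(\rho-1)/2$ for every tuning.

The aggressive stage also cannot simply be dropped.

**Lemma VI.1.** *Fix $A\ge2$, and let $\mathcal P=\{A\}\times[1,\rho]$ and $x_0=1$. As $\rho\to\infty$, the peak of the passive law is $\Omega(V^{\sqrt2})$.*

*Proof.* Take $b=1$ and $w=0$, and write $\mathcal P_t=\{A\}\times[1,c_t]$. Then

$$u_t=-\frac{2Ax_t}{1+c_t},\qquad x_{t+1}=Ax_t\frac{c_t-1}{c_t+1},\qquad c_{t+1}=c_t\wedge\Big(1+\frac1{|u_t|}\Big).$$

Since $x_t\le A^t$, we have $c_t\ge\underline c_t:=\rho\,2^{-t}A^{-t(t+1)/2}$. Let $n$ be the last time with $\underline c_n\ge2$, so that $n=\sqrt{2\ln\rho/\ln A}-O(1)$. For $t<n$ we have $c_t\ge2\cdot4^{n-t}$. Hence $x_n\ge A^n\big(1-\sum_{t<n}4^{t-n}\big)\ge\frac23A^n$. Comparing with Corollary VI.1 proves the claim. $\blacksquare$

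## VII. Conclusions and Future Work

We determined the minimax peak of scalar adaptive control, up to a universal factor, for a known disturbance bound and any compact convex uncertainty set with $b\neq0$. For $|x_0|\ge\eta$, passive learning attains this order when the input gain is known within a factor of four. For wider ranges, the passive law can lose a polynomial factor, and a budgeted probing stage removes the loss. The exact value for unknown $b$ is not determined here. Nonconvex sets, including those with unknown input sign, need further ideas, because both our sign rule and our lower bound use convexity.

## Appendix A. Stability Margin Bounds

**Lemma A.1.**

*(i) If $|a+bk-y|\le c$ on $\mathcal P$ for some $k$ and $y$, then $\lambda\le c+|y|\delta$.*

*(ii) If $a_1+b_1k=a_2+b_2k=y$ with $b_1,b_2>0$, then for every $k'$,*

$$\max_{i=1,2}|a_i+b_ik'|\ge|y|\,\frac{|b_1-b_2|}{b_1+b_2}.$$

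*(iii) If $\mathcal P$ is normalized, then $(\Delta/2)\vee(|a_*|\delta)\le\lambda\le\Delta+|a_*|\delta$.*

*Proof.* For (i), use the gain $k-2y/(b_++b_-)$; this is the box bound of [1] after a shear. Part (ii) follows from the identity

$$b_2(a_1+b_1k')-b_1(a_2+b_2k')=(b_2-b_1)y.$$

In (iii), the upper bound is (i) with $k=0$ and $y=a_*$. The lower bounds come from a horizontal chord of length $\Delta$ and from (ii) applied to the ends of the spine. $\blacksquare$
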